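\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\usepackage[authoryear,round]{natbib}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem*{example*}{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Ga}{\mathrm{Ga}}
\newcommand{\Exp}{\mathrm{Exp}}

\title{A Short Proof That the Dyadic Bayesian Bootstrap\\ Is a Limiting Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncertainty in estimates based on bilateral data can be measured by
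reweighting each observation with a product of exponential draws. The main
theorem of \citet{sanders} identifies this bootstrap with the limit of a
Dirichlet process posterior as the prior precision vanishes. I give a short,
self-contained proof. The posteriors at all small precisions are read off one
random measure, restricted to a shrinking family of sets. A single Dirichlet
integral verifies the construction, and the limit follows because finite
measures are continuous from above. No theorem on conjugacy or on convergence
of Dirichlet processes is invoked. The limiting posterior is identified for
every estimator. Convergence of the posterior of the estimand itself requires
a condition on the estimator, as the sample maximum shows, and the proof
delivers it under a condition that covers averages, least squares and GMM.
\end{abstract}

\section{Introduction}

Trade and spatial models are often estimated from flows among a few dozen
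countries or a handful of sectors. With so few units, a measure of uncertainty
is more convincing if it has a meaning at the sample size in hand.
\citet{sanders} proposes one: draw an exponential weight for each unit, weight
each flow by the product of the weights of its two units, and re-estimate.
Theorem~1 of that paper, which its author singles out as the key result, says
that these draws come from the limit of a posterior as the precision $\alpha$
of a Dirichlet process prior tends to zero.

The original proof has five steps. It quotes the conjugacy theorem for
Dirichlet processes, quotes a weak convergence theorem for them, passes from
units to pairs, integrates out the latent variables, and applies the
estimator.

This paper replaces those steps by one construction. Give each sampled unit an
exponential weight. Add a random population of unsampled units, each with a
weight and a label in $(0,1]$. The posterior at precision $\alpha$ is obtained
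by discarding the unsampled units whose label exceeds $\alpha$. As $\alpha$
decreases to zero each of them is eventually discarded, and what remains is
the bootstrap. The only calculation is to multiply a Dirichlet density by
$p_1\cdots p_n$.

The theorem can be read in two ways, and I treat both. In the first, one takes
the limit of the posterior and then computes the distribution of the estimand.
This is what the original proof derives, and I prove it for every measurable
estimator. In the second, one computes the posterior of the estimand and then
takes the limit. This is how the theorem is worded, and for arbitrary
estimators it is false. I prove it under a weak continuity condition, which
least squares satisfies wherever it is defined.

The ingredients come from several literatures. The Bayesian bootstrap is due
to \citet{rubin}, and product weights for arrays appear in \citet{owen}. For a
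fixed $\alpha$, the content of Lemma~\ref{lem:rep} below is classical:
\citet{ferguson} found the posterior, \citet{korwar} found the law of the
distinct sampled values, and \citet{pitman} splits the posterior into a
bootstrap part and a prior part. \citet{last} gives a short derivation for one
observation from the gamma process. Treating the precision as the time
parameter of a gamma process is also classical \citep{kingman}. On the limit
$\alpha\downarrow0$, \citet{sethuraman} couple Dirichlet processes through
stick-breaking, a device that \citet{sanders} uses for a different theorem,
and \citet{gasparini} proves convergence of the posterior of moments for
i.i.d.\ data. The closest argument I know is the total variation bound of
\citet[Section~2.4]{barrientos}, also for i.i.d.\ data. My contribution is to
nest the posteriors while holding the data fixed, so that the limit is
monotone and passes directly through an unknown link function and through
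unbounded moments.

Section~\ref{sec:setting} describes the procedure, and
Section~\ref{sec:theory} states the theorem and gives the construction.
Section~\ref{sec:ext} covers extensions, Section~\ref{sec:compare} compares
proofs, and Section~\ref{sec:concl} sums up. The complete proof of the theorem
consists of Appendices~\ref{app:thm} and~\ref{app:lem}.

\section{Setting and Bootstrap Procedure}\label{sec:setting}

\subsection{Data and Estimand}

There are $n\ge2$ units, and the data are $X=\{X_{k\ell}\}_{k\ne\ell}$, with
entries in a Borel set $\cX\subseteq\mathbb{R}^{d_X}$. Write $\Delta(\cX)$ for
the probability measures on $\cX$, with the weak topology and the
$\sigma$-field generated by the maps $P\mapsto P(B)$. For a finite nonzero
measure $\nu$, write $\bar\nu$ for $\nu$ divided by its total mass.

The estimand is $\theta=T(\PP_X)$, where $\PP_X$ is the population
distribution of one observation and $T:\cD\to\Theta\subseteq\mathbb{R}^K$ is a
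measurable map on a measurable set $\cD\subseteq\Delta(\cX)$. \citet{sanders}
takes $\cD=\Delta(\cX)$; a smaller domain allows for moments that do not
always exist. Whenever a posterior or bootstrap distribution of $\theta$ is
mentioned, it is understood to be defined, meaning that the argument of $T$
lies in $\cD$ with probability one.

\begin{example*}[Least squares]
Let $X_{k\ell}=(Y_{k\ell},R_{k\ell})\in\mathbb{R}^2$ and
$T(P)=\EE_P[YR]/\EE_P[R^2]$. The domain consists of the distributions under
which both moments exist and the denominator is positive. The running example
of \citet{sanders} has this form. $\triangle$
\end{example*}

\subsection{Bayesian Bootstrap}

Algorithm~\ref{alg:bb} describes one draw. In practice it is repeated many
times with fresh weights.

\begin{algorithm}[H]
\caption{One draw from the bootstrap of \citet{sanders}}\label{alg:bb}
\begin{enumerate}
\item Draw independent $\Exp(1)$ variables $V_1,\dots,V_n$.
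\item Return $\theta^*=T(\PP^*)$, where
\[
\PP^*=\frac{\sum_{k\ne\ell}V_kV_\ell\,\delta_{X_{k\ell}}}
           {\sum_{k\ne\ell}V_kV_\ell}.
\]
\end{enumerate}
\end{algorithm}

\section{Theory--- The Bootstrap as a Limiting Posterior}\label{sec:theory}

\subsection{Model and Prior}

The following are Assumptions 3 and 4 of \citet{sanders}.

\begin{assumption}[Model]\label{as:model}
Given a distribution $\PP_C$ on a Borel set $\cC\subseteq\mathbb{R}^{d_C}$ and
a measurable link function $h:\cC^2\to\cX$, the latent variables
$C=(C_1,\dots,C_n)$ are i.i.d.\ from $\PP_C$, and $X_{k\ell}=h(C_k,C_\ell)$
whenever $C_k\ne C_\ell$.
\end{assumption}

\begin{assumption}[Prior]\label{as:prior}
The parameters are independent, with $h\sim\pi(h)$ and
$\PP_C\sim DP(Q,\alpha)$. That is, for each finite measurable partition
$A_1,\dots,A_R$ of $\cC$,
\[
(\PP_C(A_1),\dots,\PP_C(A_R))\sim\Dir(\alpha Q(A_1),\dots,\alpha Q(A_R)).
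\]
\end{assumption}

The prior $\pi(h)$ is arbitrary.\footnote{Formally, $h=H(\eta,\cdot,\cdot)$
with $H$ jointly measurable and $\eta$ a random element of a standard Borel
space, and I identify $h$ with $\eta$. Every jointly measurable random
function has this form: it involves only countably many events, and $\eta$ can
be the sequence of their indicators.}

The model produces observations only from distinct latent values. This has two
consequences, both used in the original proof. First, $\PP_X$ is the law of
$h(c,c')$ for independent draws $c,c'$ from $\PP_C$, given $c\ne c'$. In other
words, it is the normalization of $\Phi_h(\PP_C)$, where for a finite measure
$\mu$ on $\cC$,
\[
\Phi_h(\mu)(B)=(\mu\otimes\mu)\{(c,c'):c\ne c',\ h(c,c')\in B\}.
\]
Second, observing the array $X$ includes observing that $C$ lies in the set
$N\subseteq\cC^n$ of tuples with distinct entries. The law of the data and the
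posterior $\pi_\alpha(\cdot\mid x)$ given $X=x$ are therefore conditional on
$C\in N$.

\citet{sanders} takes the latent variables to be continuous, so that their
marginal law $Q$ has no atoms and $Q^n(N)=1$. I assume only that $Q^n(N)>0$.

\subsection{Bayesian Interpretation}

For finite measures, write $\nu_j\downarrow\nu$ if $\nu_j(B)$ decreases to
$\nu(B)$ for every measurable $B$.

\begin{defn}[Continuity from above]\label{def:cont}
The map $T$ is \emph{continuous from above} at $P\in\cD$ if
$T(\bar\nu_j)\to T(P)$ whenever $\nu_j\downarrow\nu$, $\bar\nu=P$ and all
$\bar\nu_j$ lie in $\cD$.
\end{defn}

\begin{thm}[The bootstrap is the limiting posterior]\label{thm:main}
Under Assumptions~\ref{as:model} and~\ref{as:prior}, the law of the data is
the same for all $\alpha\in(0,1]$, and the posteriors have versions such that,
for almost every $x$, as $\alpha\downarrow0$:
\begin{enumerate}
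\item The posterior $\pi_\alpha(\PP_X\mid x)$ converges weakly to the law of
$\PP^*$ in Algorithm~\ref{alg:bb}. Hence, for every $T$, the limiting
posterior gives $\theta$ the law of $\theta^*$.
\item If $T$ is continuous from above at $\PP^*$ with probability one, the
posterior $\pi_\alpha(\theta\mid x)$ converges weakly to the law of
$\theta^*$.
\end{enumerate}
\end{thm}

Along any given sequence of precisions, changing the versions affects only a
null set of data.

The proof rests on the following construction. Draw independently
\[
h\sim\pi(h),\qquad C\sim Q^n(\,\cdot\mid N),\qquad
V_0,V_1,\dots,V_n\overset{\mathrm{iid}}{\sim}\Exp(1),\qquad
D\sim DP(Q\otimes U,1),
\]
where $U$ is the uniform distribution on $(0,1]$. None of these depends on
$\alpha$. The measure $V_0D$ on $\cC\times(0,1]$ is the unsampled population,
and its second coordinate is the label. For $0\le\alpha\le1$, define a measure
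on $\cC$ by
\begin{equation}\label{eq:mu}
\mu_\alpha(A)=\sum_{k=1}^nV_k\,\delta_{C_k}(A)+V_0\,D\big(A\times(0,\alpha]\big).
\end{equation}

\begin{lem}[One construction for all precisions]\label{lem:rep}
For each $\alpha\in(0,1]$, the law of $(h,C,\bar\mu_\alpha)$ is the law of
$(h,C,\PP_C)$ given $C\in N$ under Assumptions~\ref{as:model}
and~\ref{as:prior}.
\end{lem}

The theorem follows because the last term in \eqref{eq:mu} decreases to zero
with $\alpha$, and $\Phi_h(\mu_0)$ is the numerator of $\PP^*$.
Appendix~\ref{app:proofs} contains the proofs.

\subsection{The Condition on the Estimator}

The next two results describe the reach of the second statement. Neither is
used to prove the theorem. The first covers the three kinds of estimator
listed in \citet{sanders}: averages, regression coefficients and GMM.

\begin{prop}[Sufficient conditions]\label{prop:suff}
The map $T$ is continuous from above at $P_0\in\cD$ in each of these cases:
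\begin{enumerate}
\item[(i)] $T$ is continuous at $P_0$, weakly or in total variation.
\item[(ii)] $T(P)=\chi(\EE_P[\varrho])$, where the vector-valued function
$\varrho$ is integrable under each $P\in\cD$ and $\chi$ is continuous at
$\EE_{P_0}[\varrho]$.
\item[(iii)] $T(P)$ minimizes
$\EE_P[\psi(\cdot\,;\vartheta)]'\,\Omega(P)\,\EE_P[\psi(\cdot\,;\vartheta)]$
over a compact $\Theta$, where $\psi$ is continuous in $\vartheta$,
$\sup_\vartheta\|\psi(\cdot\,;\vartheta)\|$ is integrable under each
$P\in\cD$, the weight matrix $\Omega$ is continuous from above at $P_0$, and
the minimizer at $P_0$ is unique.
\end{enumerate}
\end{prop}

\begin{example*}[Least squares]
The coefficient is not continuous in total variation, since moving mass $1/j$
to the point $(j,1)$ raises its numerator by about one. By case (ii), it is
continuous from above on its whole domain. Its posterior therefore converges
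to the bootstrap distribution whenever these distributions are defined, with
no further moment condition on $Q$ or $\pi(h)$. $\triangle$
\end{example*}

\begin{prop}[Some condition is needed]\label{prop:counter}
Let $\cC=\cX=[0,1]$, let $Q$ be uniform, let $h(c,c')=c$, and let $T(P)$ be
the largest point in the support of $P$. For every $\alpha>0$ and almost every
$x$, the posterior of $\theta$ is the point mass at $1$, whereas every
bootstrap draw equals $\max_{k\ne\ell}x_{k\ell}<1$.
\end{prop}

\section{Extensions}\label{sec:ext}

Lemma~\ref{lem:rep} does not involve the form of $h$, so the same proof covers
the main variants in \citet{sanders}.

\subsection{Polyadic and Missing Data}

If each observation involves $m\le n$ units, define $\Phi_h(\mu)$ using
$\mu^{\otimes m}$ on $m$-tuples with distinct entries. The squares in
\eqref{eq:limit} below become $m$th powers, and the limiting weights are
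$V_{k_1}\cdots V_{k_m}$. If observations can be missing, let $h$ take an extra
value outside $\cX$ that marks them. Then $\Phi_h(\mu_0)$, as a measure on
$\cX$, sums over the observed tuples only. The proof is unchanged provided at
least one tuple is observed.

\subsection{Counterfactual Predictions}

A counterfactual prediction has the form $\gamma=g(x,\theta)$ for a measurable
$g$. In the setting of the second statement of Theorem~\ref{thm:main}, suppose
that $g(x,\cdot)$ is continuous at $\theta^*$ with probability one. The
posterior of $\gamma$ then converges to the law of $g(x,\theta^*)$ by the
continuous mapping theorem.

\section{Comparison with Alternative Proofs}\label{sec:compare}

\subsection{Conjugacy and Weak Convergence}

The original proof imports Theorems 4.6 and 4.16 of \citet{ghosal}. Here the
first, conjugacy, is replaced by the finite-dimensional integral that
underlies it, in the special case with no ties. The second, weak convergence
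of Dirichlet processes, is not needed at all. There is also no separate
calculation to remove the latent variables, because their law in the
construction does not change with $\alpha$.

Weak convergence of $\PP_C$ would in any case need to be supplemented to
obtain convergence of $\PP_X$, since the map from one to the other is not
weakly continuous. For example, with $h(c,c')=|c-c'|$, the distribution
$\frac12\delta_0+\frac12\delta_1$ gives $\PP_X=\delta_1$, while
$\frac14\delta_0+\frac14\delta_\varepsilon+\frac12\delta_1$ gives
$\PP_X(\{\varepsilon\})=\frac15$ for all small $\varepsilon>0$. Monotone
convergence is preserved by $\Phi_h$ for every measurable $h$.

\subsection{Total Variation Coupling}

Another route starts from conjugacy and the decomposition in \citet{pitman},
which writes a posterior draw as a mixture of a bootstrap draw and a prior
draw, with a $\mathrm{Beta}(\alpha,n)$ weight on the latter.
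\citet{barrientos} note that this weight bounds the total variation distance
to the bootstrap draw. Transferring the bound from units to pairs would give
the first statement of Theorem~\ref{thm:main}. That route takes the posterior
as known, however, and it needs a further argument for means and least
squares, which are not continuous in total variation. Nesting makes that
argument unnecessary: the measure at one precision dominates the measures at
all smaller precisions.

\section{Conclusion}\label{sec:concl}

The dyadic Bayesian bootstrap is the member $\alpha=0$ of a nested family of
random measures whose other members generate the posteriors. Once the family
is written down, the Bayesian interpretation of the bootstrap follows from one
Dirichlet integral and one monotone limit.

\newpage
\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proofs}\label{app:proofs}

Besides basic measure theory and the existence of the Dirichlet process, which
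Assumption~\ref{as:prior} presupposes, the proofs use only the elementary
relation between gamma and Dirichlet vectors. Write $\Ga(a)$ for the gamma law
with shape $a$ and unit scale, so that $\Ga(1)=\Exp(1)$ and $\Ga(0)=\delta_0$.
\begin{itemize}
\item[(G)] Let $a_1,\dots,a_R\ge0$ have sum $s>0$. Variables $Z_1,\dots,Z_R$
are independent with $Z_r\sim\Ga(a_r)$ if and only if $S=\sum_rZ_r$ and
$(Z_1,\dots,Z_R)/S$ are independent with laws $\Ga(s)$ and
$\Dir(a_1,\dots,a_R)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

\paragraph{Identifying the posteriors.}
In the construction, put $X_{k\ell}=h(C_k,C_\ell)$ and
$\nu_\alpha=\Phi_h(\mu_\alpha)$. Rescaling $\mu_\alpha$ does not change
$\bar\nu_\alpha$. So by Lemma~\ref{lem:rep}, for $\alpha\in(0,1]$ the pair
$(X,\bar\nu_\alpha)$ has the law that the model assigns to $(X,\PP_X)$. In
particular, the law of $X$ does not depend on $\alpha$.

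Fix a regular conditional distribution of $(h,C)$ given $X=x$. For almost
every $x$ it is concentrated on $\{X=x\}$. For such an $x$, draw $(h,C)$ from
it, and draw $V_0,\dots,V_n,D$ independently as before. The law of
$\bar\nu_\alpha$ is then a version of $\pi_\alpha(\PP_X\mid x)$.

\paragraph{Taking the limit.}
The $C_k$ are distinct, so
$\nu_0=\sum_{k\ne\ell}V_kV_\ell\,\delta_{x_{k\ell}}$ and $\bar\nu_0=\PP^*$. As
$\alpha$ decreases, so do $\mu_\alpha$ and $\nu_\alpha$. Since the sets
$\cC\times(0,\alpha]$ decrease to the empty set, for every measurable $B$ we
have
\begin{equation}\label{eq:limit}
0\le\nu_\alpha(B)-\nu_0(B)\le\mu_\alpha(\cC)^2-\mu_0(\cC)^2\longrightarrow0 .
\end{equation}
Thus $\nu_{\alpha_j}\downarrow\nu_0$ along any sequence $\alpha_j\downarrow0$.
It follows that $\bar\nu_{\alpha_j}\to\PP^*$ setwise, and hence weakly. Under
the hypothesis of the second statement, Definition~\ref{def:cont} also gives
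$T(\bar\nu_{\alpha_j})\to T(\PP^*)$ almost surely. Almost sure convergence
implies convergence in distribution, which proves both statements. \qed

\subsection{Proof of Lemma~\ref{lem:rep}}\label{app:lem}

Under both laws $h$ has distribution $\pi(h)$ and is independent of the other
two components, so it can be left out.

\paragraph{Comparing on a partition.}
Take a measurable partition $A_1,\dots,A_R$ of $\cC$ with $R\ge n$, and a
Borel set $E\subseteq\mathbb{R}^R$. Put $a_r=\alpha Q(A_r)$, let $a^+$ be the
vector $a$ with one added to each of its first $n$ entries, and let
\[
M=A_1\times\dots\times A_n\times\{P:(P(A_1),\dots,P(A_R))\in E\}.
\]
The density of $\Dir(a)$ is $\Gamma(\alpha)\prod_rp_r^{a_r-1}/\Gamma(a_r)$, so
in the model
\begin{equation}\label{eq:model}
\Pr\{(C,\PP_C)\in M\}=\int_Ep_1\cdots p_n\,\Dir(a)(dp)
=\frac{a_1\cdots a_n\,\Gamma(\alpha)}{\Gamma(\alpha+n)}\,\Dir(a^+)(E).
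\end{equation}
(A coordinate with $a_r=0$ is almost surely zero and is omitted from the
density. If this happens for some $r\le n$, all terms in \eqref{eq:model}
vanish.)

In the construction, apply (G) to the partition of $\cC\times(0,1]$ into the
sets $A_r\times(0,\alpha]$ and $\cC\times(\alpha,1]$. It shows that the
variables $Z_r=V_0D(A_r\times(0,\alpha])$ are independent $\Ga(a_r)$. When
$C\in A_1\times\dots\times A_n$, the mass $\mu_\alpha(A_r)$ equals $Z_r+V_r$
for $r\le n$ and $Z_r$ for $r>n$. These variables are independent
$\Ga(a_r^+)$ and independent of $C$, so (G) gives
\begin{equation}\label{eq:constr}
\Pr\{(C,\bar\mu_\alpha)\in M\}
=\frac{Q(A_1)\cdots Q(A_n)}{Q^n(N)}\,\Dir(a^+)(E).
\end{equation}
Hence \eqref{eq:model} equals \eqref{eq:constr} times
$\kappa=\alpha^nQ^n(N)\Gamma(\alpha)/\Gamma(\alpha+n)$, a positive constant
that does not depend on $M$.

\paragraph{Extending to all events.}
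Consider the sets $B_1\times\dots\times B_n\times F$, where the $B_k$ are
disjoint Borel sets and $F\subseteq\Delta(\cC)$ is given by a Borel condition
on the masses of finitely many sets. Each is a finite disjoint union of sets
of the form $M$: take the partition generated by all the sets involved, split
each $B_k$ into cells, and renumber the cells for each piece. This class is
closed under intersection. Because $N$ is a countable union of boxes with
disjoint sides, countably many members cover $N\times\Delta(\cC)$, and the
class generates the $\sigma$-field of that space. By the uniqueness theorem
for measures, the law of $(C,\PP_C)$ restricted to $N\times\Delta(\cC)$ is
$\kappa$ times the law of $(C,\bar\mu_\alpha)$. Normalizing proves the lemma.
\qed

\subsection{Proof of Proposition~\ref{prop:suff}}

Let $\nu_j\downarrow\nu$ as in Definition~\ref{def:cont}, with $\bar\nu=P_0$.
For any $\nu_1$-integrable $G\ge0$ and any $t>0$,
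\[
\int G\,d(\nu_j-\nu)\le t\,(\nu_j-\nu)(\cX)+\int_{\{G>t\}}G\,d\nu_1 .
\]
Letting $j\to\infty$ and then $t\to\infty$ shows that the left side tends to
zero. Since also $\nu_j(\cX)\to\nu(\cX)>0$,
\[
\sup_{|f|\le G}\big|\EE_{\bar\nu_j}[f]-\EE_{P_0}[f]\big|\longrightarrow0 .
\]
Taking $G=1$ gives (i), and taking $G=\|\varrho\|$ gives (ii). For (iii), take
$G=\sup_\vartheta\|\psi(\cdot\,;\vartheta)\|$. The criterion at $\bar\nu_j$
then converges uniformly on $\Theta$ to the criterion at $P_0$, which is
continuous by dominated convergence. Every limit point of $T(\bar\nu_j)$
therefore minimizes the criterion at $P_0$, and so equals $T(P_0)$.
Compactness gives $T(\bar\nu_j)\to T(P_0)$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}

The map $T$ is measurable, because for $t\in[0,1]$ we have $T(P)\le t$ exactly
when $P((t,1])=0$. For rational $t\in(0,1)$, the mass $p=\PP_C((t,1])$ has a
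beta distribution, so $\Phi_h(\PP_C)((t,1])\ge p(1-p)>0$ almost surely. Hence
$\theta=1$ with prior probability one, and therefore with posterior
probability one for almost every $x$. The bootstrap weights are positive, so
$\theta^*=\max_{k\ne\ell}X_{k\ell}=\max_kC_k$, which is almost surely less
than one. \qed

\end{document}
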